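# Mutual Information as a Function of Moments, Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Alghamdi and Calmon expressed entropy and mutual information as limits of functions of finitely many moments, by substituting polynomial estimators into the I-MMSE relation. We prove that, for log-concave distributions, this convergence is uniform in both the distribution and the dimension. Moments of order at most $2n$ determine the entropy per coordinate up to a universal error $\varepsilon_n\to0$. Finiteness of $\varepsilon_1$ is equivalent to the positive answer to Bourgain's slicing problem. We also prove that moments of bounded order determine an isotropic log-concave law on $\mathbb{R}^d$ up to Wasserstein distance $\varepsilon\sqrt d$. Both results rest on a dimension-free polynomial approximation theorem for Lipschitz maps, whose analogue for scalar functions is false.**

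## I. Introduction

The moments of a given order of a random vector in $\mathbb{R}^d$ form a list whose length is polynomial in $d$. A formula for information in terms of moments is therefore most useful when the required order does not grow with $d$. Alghamdi and Calmon [1], [2] obtained a moment formula from the least mean-squared error $\mathrm{pmmse}_n(X,t)$ in estimating $X$ by a polynomial of degree at most $n$ in $\sqrt tX+N$, with $N$ standard Gaussian. Their functional

$$h_n(X):=\frac12\int_0^\infty\left(\mathrm{pmmse}_n(X,t)-\frac{d}{2\pi e+t}\right)dt \tag{1}$$

depends only on moments of order at most $2n$, and it decreases to the differential entropy $h(X)$ for each fixed light-tailed $X$. Their proof does not control how $n$ must depend on the law of $X$ or on $d$.

We show that, for log-concave laws, $n$ need not depend on either. There are universal numbers $\varepsilon_n\to0$ such that every isotropic log-concave $X$ in $\mathbb{R}^d$ satisfies

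$$0\le h_n(X)-h(X)\le\varepsilon_nd. \tag{2}$$

No smoothness, independence, or strong convexity is assumed. It follows that moments of bounded order determine mutual information per coordinate to any fixed accuracy, and the volume radius of a convex body to any fixed relative accuracy. We prove a corresponding statement for the law itself.

Since $h_1$ is the Gaussian entropy, the bound $h_1-h\le Cd$ is the entropic form of the slicing problem [4]. It was proved by Klartag and Lehec [5], and a sharp constant is given in [6]. Inequality (2) says that higher moments make the constant arbitrarily small.

The closest approximation theorem is that of Bizeul and Klartag [7]. Building on [8], they obtain the Gaussian rate of polynomial approximation under *strongly* log-concave laws. For scalar Lipschitz functions, no dimension-free rate holds over all isotropic log-concave laws. It fails already for the two-sided exponential products studied in [9] (see Remark 1). Our approximation theorem concerns Lipschitz *maps* from $\mathbb{R}^d$ to $\mathbb{R}^d$, which is what the I-MMSE relation requires.

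We use the recently proved Kannan–Lovász–Simonovits (KLS) theorem [10], [11], and several ideas from earlier work. Ball and Nguyen [12] passed from a spectral gap to an entropy bound along the heat flow. The transport maps below are those of Kim and Milman [13], and Lemma 1 refines the large-noise comparison in [7]. The tensors in Lemma 5 are the derivatives of tilt averages used by Song and Zhang (see [10]). Lemma 7 is a matrix relative of the polynomial decomposition in [14]. The passage to a tracial limit is modeled on free entropy theory [15].

Section II collects notation and cited results. Section III treats polynomial estimators, Section IV entropy and mutual information, and Section V the moment problem. The proofs are in the appendices. They use compactness and give no explicit rate for $\varepsilon_n$.

## II. Preliminaries

### A. Notation and Assumptions

Let $\mathcal L$ be the class of centered random vectors, of any dimension $d$, with a log-concave density and covariance at most $I$. Such a vector is *isotropic* if its covariance is $I$. The noise $N\sim\mathcal N(0,I)$ is independent of the inputs. We write $\varepsilon_n$ for a universal sequence tending to zero, which may differ between statements.

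A *field* is a function on $\mathbb{R}^d$ with values in $(\mathbb{R}^d)^{\otimes j}$. Its $j$ indices are its *legs*, and the derivative $D$ adds one leg. A dot denotes contraction, and $|\cdot|$ is the Euclidean norm of a tensor. Inner products are normalized by the dimension:

$$\langle F,H\rangle:=\tfrac1d\,\mathbb{E}[F\cdot H],\qquad\|F\|^2:=\tfrac1d\,\mathbb{E}|F|^2.$$

For $X\in\mathcal L$ and $s>0$, let $X_s:=X+\sqrt sN$, with density $e^{-\psi_s}$. Fields are evaluated at $X_s$ unless stated otherwise. Let $\Pi_n$ be the orthogonal projection onto polynomial fields of degree at most $n$. For a matrix field $M$, put $\delta M:=M\nabla\psi_s-\operatorname{div}M$, so that $\langle\delta M,F\rangle=\langle M,DF\rangle$.

### B. The I-MMSE Relation and the Poincaré Inequality

**Theorem 1** (I-MMSE relation, [3])**.** *If $X$ has finite second moments and $\gamma>0$, then*

$$h(X+\gamma^{-1/2}N)=\frac d2\log\frac{2\pi e}{\gamma}+\frac12\int_0^\gamma\mathrm{mmse}(X,t)\,dt. \tag{3}$$

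If $X$ has a density, letting $\gamma\to\infty$ shows that $h(X)$ is given by (1) with $\mathrm{mmse}$ in place of $\mathrm{pmmse}_n$.

**Theorem 2** (KLS, [10], [11])**.** *There is a universal $K\ge1$ such that, for every $X\in\mathcal L$ and every locally Lipschitz, square-integrable field $F$,*

$$\mathbb{E}|F(X)-\mathbb{E}F(X)|^2\le K^2\,\mathbb{E}|DF(X)|^2. \tag{4}$$

Let $m_s(y)$ and $\Sigma_s(y)$ be the mean and covariance of $X$ given $X_s=y$. Tweedie's formulas and the log-concavity of $X_s$ give

$$\nabla\psi_s=\frac{y-m_s}{s},\qquad Dm_s=\frac{\Sigma_s}{s},\qquad0\preceq D^2\psi_s=\frac Is-\frac{\Sigma_s}{s^2}\preceq\frac Is. \tag{5}$$

In particular, $\|\nabla\psi_s\|^2\le1/s$. With $e_n(s):=\|\nabla\psi_s-\Pi_n\nabla\psi_s\|$, we have for $n\ge1$

$$\mathrm{pmmse}_n(X,1/s)-\mathrm{mmse}(X,1/s)=d\,s^2e_n(s)^2. \tag{6}$$

## III. Polynomial MMSE in High Dimension

Our main approximation result is the following.

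**Theorem 3.** *For every $X\in\mathcal L$ in $\mathbb{R}^d$, every 1-Lipschitz $G:\mathbb{R}^d\to\mathbb{R}^d$, and every $n\ge1$, there is a polynomial map $p$ of degree at most $n$ with*

$$\mathbb{E}|G(X)-p(X)|^2\le\varepsilon_nd. \tag{7}$$

**Corollary 1.** *Every $X\in\mathcal L$ in $\mathbb{R}^d$ satisfies*

$$\sup_{t\ge0}\big(\mathrm{pmmse}_n(X,t)-\mathrm{mmse}(X,t)\big)\le\varepsilon_nd.$$

The proofs are in Appendices E and F.

*Remark 1.* Theorem 3 cannot be proved one coordinate at a time. Let $X$ have independent coordinates with density $e^{-|x|}/2$. Put $f(x)=\prod_iu(x_i)$, where $u(x)=\exp(-(x-\log d)_+^2)$. Then $f$ is 1-Lipschitz, and its variance has a positive limit as $d\to\infty$. For $j\ge1$, the coefficient of $u$ on the $j$-th orthonormal polynomial is $O(d^{-1}\log^jd)$. Thus, for fixed $n$, the degree-$n$ projection of $f$ has variance at most $(1+O(d^{-2}\log^{2n}d))^d-1\to0$.

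### A. Geometric Interpretation

We move $G$ along the heat flow and follow its distance from the polynomials. Fix $a>0$ and an $L$-Lipschitz map $G$. For $s\ge a$, let $\Theta_s$ solve

$$\partial_s\Theta_s=\tfrac12\nabla\psi_s\circ\Theta_s,\qquad\Theta_a=\mathrm{id}.$$

By the heat equation, $\Theta_s(X_a)$ has the law of $X_s$. Put $G_s:=G\circ\Theta_s^{-1}$. At noise level $s$, define $p_n:=\Pi_nG_s$ and $Z_n:=\Pi_{n-1}D(G_s-p_n)$, and

$$r_n:=\|G_s-p_n\|,\quad z_n:=\|Z_n\|,\quad f_n:=\langle Z_n,Dp_n\rangle,\quad u_n:=\|D\Pi_n\nabla\psi_s\|. \tag{8}$$

These definitions make sense with any Lipschitz map in place of $G_s$. Lemma 3 shows that $f_n=-\partial_sr_n^2$. The next result bounds this rate by the error in approximating the score.

**Proposition 1.** *Consider a sequence, indexed by $\nu$, of vectors in $\mathcal L$, noise levels in a compact subset of $(0,\infty)$, and $L$-Lipschitz maps. Suppose that, for each $n\ge1$, the quantities $e_n,r_n,z_n,f_n,u_n$ converge as $\nu\to\infty$, and denote their limits by bars. Put $\bar e=\lim_n\bar e_n$ and $\bar r=\lim_n\bar r_n$. If $\liminf_n\bar u_n<\infty$, then*

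$$\limsup_{n\to\infty}\left(\bar f_n+\tfrac12\bar z_n^2\right)\le L\,\bar r\,\bar e. \tag{9}$$

Appendices B–D prove Proposition 1. Applying it to $G=\nabla\psi_a$ will give

$$\bar e(a)\le\frac1{2a}\int_a^\infty\bar e(s)\,ds. \tag{10}$$

Since $\bar e(s)=O(s^{-2})$, this forces $\bar e=0$.

## IV. A Dimension-Free Formula for Mutual Information

**Theorem 4.** *Every isotropic log-concave $X$ in $\mathbb{R}^d$ satisfies (2) for every $n\ge1$.*

The proof is in Appendix F. Whitening removes the isotropy assumption.

**Definition 1.** For $X$ with finite moments of order $2n$ and invertible covariance $\Sigma$, set

$$h_n^\circ(X):=h_n\big(\Sigma^{-1/2}(X-\mathbb{E}X)\big)+\tfrac12\log\det\Sigma,$$

and let $I_n^\circ(X;Y):=h_n^\circ(X)+h_n^\circ(Y)-h_n^\circ(X,Y)$.

The functional $h_n$ is orthogonally invariant and additive over independent blocks. Hence $I_n^\circ$ is invariant under separate invertible affine maps of $X$ and $Y$, and it vanishes under independence. Three applications of Theorem 4 give the following.

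**Corollary 2.** *If $(X,Y)$ has a log-concave density on $\mathbb{R}^{d_1+d_2}$, then*

$$|I(X;Y)-I_n^\circ(X;Y)|\le\varepsilon_n(d_1+d_2).$$

The inequality $h\le h_n^\circ$ needs no log-concavity. Thus every log-concave law nearly maximizes entropy given its low-order moments.

**Corollary 3.** *Let $X$ have a log-concave density on $\mathbb{R}^d$. Every $X'$ with a density and the same moments up to order $2n$ satisfies $h(X')\le h(X)+\varepsilon_nd$. In particular, if the uniform distributions on two convex bodies share these moments, the ratio of their volumes lies between $e^{-\varepsilon_nd}$ and $e^{\varepsilon_nd}$.*

*Remark 2.* The factor $d$ is necessary, because $h_n-h$ is additive and is positive for non-Gaussian scalar inputs [2]. Log-concavity also cannot simply be dropped. By Tchakaloff's theorem [16], some law with at most $(d+1)^{2n}$ atoms has standard Gaussian moments up to order $2n$. Adding $N$ gives a smooth law that matches $\mathcal N(0,2I)$ to this order, but whose entropy is smaller by at least $\frac d2\log2-2n\log(d+1)$.

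## V. The Moment Problem

A log-concave law is determined by the full sequence of its moments. Our last theorem makes this uniform in the dimension. Let $W_2$ denote the quadratic Wasserstein distance.

**Theorem 5.** *If $X,X'\in\mathcal L$ in $\mathbb{R}^d$ have the same moments up to order $n$, then*

$$W_2(X,X')^2\le\varepsilon_nd.$$

The proof, in Appendix G, couples the two vectors through their heat flows.

## Appendix A: Heat Flow Basics

### A. Appell Polynomials

Let $\xi$ be any random vector satisfying (4) with a constant $\kappa$. Its log-Laplace transform $\Lambda$ is finite near zero. Define symmetric tensors $A_k(x)$ by

$$e^{\theta\cdot x-\Lambda(\theta)}=\sum_{k\ge0}A_k(x)\cdot\theta^{\otimes k}.$$

For $k\ge1$ we have $\mathbb{E}A_k(\xi)=0$, and $D(T\cdot A_k)=T\cdot A_{k-1}$ for symmetric $T$. Hence, for polynomial fields $F$ and all tensors $T$,

$$F=\sum_k\mathbb{E}[D^kF(\xi)]\cdot A_k,\qquad\mathbb{E}|T\cdot A_k(\xi)|^2\le\kappa^{2k}|T|^2. \tag{11}$$

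The inequality follows from $k$ applications of (4). We call the tensors $\mathbb{E}D^kF$ the *coefficients* of $F$. The polynomial $\widetilde F:=\sum_kD^kF(0)\cdot A_k$ satisfies

$$\mathbb{E}\widetilde F(\xi+z)=F(z),\qquad\widetilde F(x+z)=\sum_kD^kF(z)\cdot A_k(x),\qquad D\widetilde F=\widetilde{DF}. \tag{12}$$

Finally, a Hermite expansion in $N$ shows that, under the law of $X_s$ or of $\sqrt sN$,

$$\|DF\|^2\le(g/s)\|F\|^2\qquad\text{if }\deg F\le g. \tag{13}$$

### B. Large and Small Noise

**Lemma 1.** *For $X\in\mathcal L$, $s>0$, and Lipschitz $G$, we have $\lim_n\|G-\Pi_nG\|\le5K\|DG\|$.*

*Proof.* Put $\zeta=\sqrt sN$, $F(z)=\mathbb{E}G(X+z)$, and $n=\lfloor s/(4K^2)\rfloor$. By (4), $\|G(X+\zeta)-F(\zeta)\|\le K\|DG\|$. Let $q$ be the degree-$n$ Hermite projection of $F$ under the law of $\zeta$. Then

$$\|(F-q)(\zeta)\|\le\sqrt{s/(n+1)}\,\|DG\|\le2K\|DG\|.$$

Also, $\|D^jq(\zeta)\|\le(2K)^{1-j}\|DG\|$ for $j\ge1$ by (13). Applying (11) and (12) with $\xi=X$ gives

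$$\|\widetilde q(X+\zeta)-q(\zeta)\|\le\sum_{j\ge1}K^j\|D^jq(\zeta)\|\le2K\|DG\|.$$

Add the three errors. □

**Lemma 2.** *For $X\in\mathcal L$ and $s\ge1$, we have $e_1(s)\le\sqrt2K^2/s^2$. If $X$ is isotropic, then $\|\nabla\psi_s\|^2\le Cs^{-2/3}$ for all $s>0$, with $C$ universal.*

*Proof.* Let $s\ge1$ and $B=\mathbb{E}\Sigma_s/s$, so $0\preceq B\preceq I/s$. Both $F(y):=m_s(y)-By$ and $DF$ have mean zero. Put $F_0(x)=\mathbb{E}F(x+\sqrt sN)$. Gaussian integration by parts gives $\langle BN,F\rangle=0$. Therefore

$$\|F\|^2=\langle(I-B)X,F_0(X)\rangle\le\|F_0(X)\|\le K^2\|D^2F_0(X)\|\le\frac{\sqrt2K^2}s\|F\|.$$

The last step is Bessel's inequality for the second Hermite coefficients. Thus $\|F\|\le\sqrt2K^2/s$, and (5) gives the first claim.

If $X$ is isotropic, then $B=(I-\Gamma)/s$, where $\Gamma=\operatorname{Cov}(m_s)\preceq I$. Also $\operatorname{tr}\Gamma/d=\|F+By\|^2=O(1/s)$, so $\|\Gamma y\|=O(1)$. Consequently, for an independent copy $X'$, every $b\ge1$, and a universal $C_0\ge1$,

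$$V:=m_b(X'+\sqrt bN)\quad\text{satisfies}\quad\|V-N/\sqrt b\|\le C_0/b.$$

Now take any $s>0$, form $X_s$ with the same $N$, and put $J=\|\nabla\psi_s\|^2$. Jensen's inequality gives $\mathbb{E}\psi_s(V)\le\mathbb{E}\psi_s(X')\le\mathbb{E}\psi_s(X_s)$. By convexity and integration by parts,

$$1=\langle\nabla\psi_s,X_s\rangle\ge\langle\nabla\psi_s,V\rangle\ge J\sqrt{s/b}-C_0\sqrt J/b.$$

Choosing $b=4C_0^2/(sJ)\ge1$ yields $sJ^{3/2}\le4C_0$. □

### C. Projections Along the Flow

**Lemma 3.** *The map $G_s$ is $L$-Lipschitz, and*

$$\|DG_s\|\le L\,\omega_a(s),\qquad\omega_a(s):=\sqrt{(a+\log(s/a))/s}.$$

*For every polynomial map $q$ of degree at most $n$,*

$$2\langle\partial_sp_n,q\rangle=\langle Z_n-Dp_n,Dq\rangle-\langle\Delta p_n,q\rangle. \tag{14}$$

*Moreover, $-\partial_sr_n^2=f_n$ and $-\partial_s\|\Pi_n\nabla\psi_s\|^2=u_n^2$. In particular, $\int_a^\infty u_n^2\,ds\le1/a$.*

*Proof.* Along a trajectory, $R=(D\Theta_s)^{-1}$ satisfies $\partial_s(RR^\top)=-R(D^2\psi_s)R^\top\preceq0$. So $R$ is a contraction. By (5) and $\mathbb{E}\operatorname{tr}\Sigma_s\le d$,

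$$\partial_s\|R\|^2\le-\|R\|^2/s+1/s^2.$$

Integration proves the claims about $G_s$.

For fixed polynomials $p,q$, the heat equation gives

$$\partial_s\langle p,q\rangle=\langle Dp,Dq\rangle+\tfrac12\langle\Delta p,q\rangle+\tfrac12\langle p,\Delta q\rangle. \tag{15}$$

Since $G_s$ is constant along trajectories,

$$\partial_s\langle G_s,q\rangle=\tfrac12\langle G_s,\delta Dq+\Delta q\rangle=\tfrac12\langle Z_n+Dp_n,Dq\rangle+\tfrac12\langle p_n,\Delta q\rangle.$$

Differentiating $\langle p_n,q\rangle=\langle G_s,q\rangle$ gives (14). Equations (14) and (15) give $\partial_s\|p_n\|^2=f_n$, while $\|G_s\|$ is constant.

For $v=\Pi_n\nabla\psi_s$, differentiate $\langle v,q\rangle=\mathbb{E}\operatorname{div}q/d$ to get $2\langle\partial_sv,q\rangle=-2\langle Dv,Dq\rangle-\langle\Delta v,q\rangle$. Then (15) gives $\partial_s\|v\|^2=-\|Dv\|^2$. □

## Appendix B: Polynomial Fields in the Limit

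Appendices B–D concern the sequence in Proposition 1. We suppress $\nu$, call the Lipschitz map $G$, and write $\xi=X_s$ and $\psi=\psi_s$. Appell polynomials refer to $\xi$.

Fix a free ultrafilter. A *field* now means a sequence of fields with a fixed number of legs and bounded norms. Inner products are limits along the ultrafilter, and sequences at distance zero are identified. This gives a Hilbert space for each number of legs. A field is *polynomial of degree at most $g$* if it has a representative with that property for every $\nu$. Tensors are regarded as constant fields.

There is a $\kappa\ge1$, independent of $\nu$, such that $1/s\le\kappa^2$ and

$$\|F-\mathbb{E}F\|\le\kappa\|DF\|,\qquad\|DF\|\le\kappa\sqrt g\,\|F\|\ \ (\deg F\le g),\qquad\|\delta M\|^2\le\|DM\|^2+\kappa^2\|M\|^2. \tag{16}$$

These follow from (4) applied to $X_s/\sqrt{1+s}$, from (13), and from Bochner's identity with (5). By (11) and (16), the norm of a field of degree at most $g$ is equivalent to the sum of the norms of its coefficients.

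### A. Tame and Regular Fields

**Definition 2.** A *flattening* of a tensor $T$ is the matrix obtained by dividing its legs into two nonempty groups. Let $[T]$ be the largest operator norm of a flattening. A tensor with at least two legs is *tame* if it has a representative with $\sup_\nu[T]<\infty$, and *regular* if it is a norm limit of tame tensors. A polynomial field is tame, or regular, if all its coefficients are. For a field with one leg, the requirement on the constant coefficient is that it vanish.

We always use tame representatives of tame fields. Note that $\|T\|\le[T]$. Call a contraction *proper* if at least one pair of legs is contracted and each factor keeps at least one leg.

**Lemma 4.** *A proper contraction satisfies $[T\cdot U]\le[T][U]$ and $|T\cdot U|\le[T]\,|U|$. The second bound also holds if $U$ keeps no leg.*

*Proof.* The second bound is immediate. Consider a flattening with row legs $(\alpha,\gamma)$ and column legs $(\beta,\eta)$, where the groups $\alpha,\beta$ come from $T$ and $\gamma,\eta$ from $U$. Either $\alpha,\eta$ are both nonempty or $\beta,\gamma$ are. By symmetry, assume the former. With $c$ the contracted legs, the flattening equals

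$$(T_{\alpha\leftarrow\beta c}\otimes I_\gamma)(I_\beta\otimes U_{\gamma c\leftarrow\eta}),$$

whose norm is at most $[T][U]$. □

**Lemma 5.** *If $F$ is tame, or $F=\nabla\psi$, or $F=DG$, then $\mathbb{E}[F\otimes A_k]$ is tame for every $k\ge1$.*

*Proof.* For a vector with Poincaré constant $\kappa$, the tensor $\Gamma_{ij}=\mathbb{E}[A_i\otimes A_j]$ has norm at most $\kappa^{i+j}$ as an operator between its two groups of legs, by (11). Moreover,

$$\Lambda(\theta+\theta')-\Lambda(\theta)-\Lambda(\theta')=\log\Big(1+\sum_{i,j\ge1}\Gamma_{ij}\cdot(\theta^{\otimes i}\otimes\theta'^{\otimes j})\Big). \tag{17}$$

Expanding the logarithm writes each flattening of a cumulant tensor as a fixed linear combination of symmetrized tensor products of the $\Gamma_{ij}$. Its norm is therefore bounded in terms of $\kappa$ and the order. Apply this to $(\xi,G(\xi),\nabla\psi(\xi))$, a Lipschitz image of $\xi$. All joint cumulants of order at least two of these three vectors are then tame.

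Let $F=T\cdot A_j$ with $T$ tame and $j\ge1$. Exponentiating (17) for $\xi$ writes $\Gamma_{jk}$ as a combination of tensor products of cumulants, each with legs in both groups. Contract $T$ with these cumulants one at a time. Each contraction is proper, so the result is tame. Constant fields contribute zero.

Finally, the tensors $\mathbb{E}[F\otimes A_k]$ are the Taylor coefficients of $\theta\mapsto\mathbb{E}_\theta F$, the mean under the exponential tilt by $\theta$. Integration by parts gives $\mathbb{E}_\theta\nabla\psi=\theta$ and $\mathbb{E}_\theta DG=\operatorname{Cov}_\theta(G,\nabla\psi)$. The Taylor coefficients of the latter are multiples of joint cumulants. □

**Lemma 6.**

1. *A proper contraction of tame fields is tame.*
2. *If $F$ is tame and keeps a leg in a contraction $F\cdot H$, then $\|F\cdot H\|\le C_{F,g}\|H\|$ for every polynomial field $H$ of degree at most $g$.*
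3. *If $F=\nabla\psi$ or $F=DG$, then $\Pi_nF$ converges, as $n\to\infty$, to the projection of $F$ onto the closure of the regular fields.*

*Proof.* We have $\mathbb{E}[F\cdot H]=\sum_k\mathbb{E}[F\otimes A_k]\cdot\mathbb{E}D^kH$. By the Leibniz rule, every coefficient of $F\cdot H$ is a finite sum of such expressions for derivatives of $F$ and $H$. Lemmas 4 and 5 give the first two claims.

For the third, let $F'$ be $F$ minus the stated projection. The map $H\mapsto\mathbb{E}[H\otimes A_k]$ has norm at most $\kappa^k$, by duality from (11). So $\mathbb{E}[F'\otimes A_k]$ is regular, by Lemma 5. It is also orthogonal to every tame tensor, so it vanishes. The case $k=0$ uses that $\mathbb{E}DG$ is tame and $\mathbb{E}\nabla\psi=0$. Thus $F'$ is orthogonal to all polynomial fields. □

### B. The Limiting Matrix Algebra

Let $\mathcal A$ be the tracial ultraproduct of the algebras of bounded complex $d\times d$ matrix fields, with trace $\tau=\lim\mathbb{E}\operatorname{tr}/d$. It is a finite von Neumann algebra. For $q<\infty$, the space $L^q(\mathcal A)$ is the closure of the uniformly bounded sequences in the norm $\lim(\mathbb{E}\operatorname{tr}|M|^q/d)^{1/q}$. We use the following standard facts [17].

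- Hölder's inequality and Kaplansky's density theorem hold.
- Operators affiliated with $\mathcal A$ form an algebra. Its product is jointly continuous in measure, and $L^q$ convergence implies convergence in measure.
- The $L^2$ projection onto a unital von Neumann subalgebra does not increase operator norms.

If $M$ is a tame matrix, so are all powers of $M^\top M$. Hence $M\in L^q(\mathcal A)$ for every $q<\infty$. Regular matrices belong to $L^2(\mathcal A)$.

For a regular field $H$ with at least two legs, let $\rho(H):=HH^\top$, where all legs but the first are contracted. This is tame when $H$ is. By Cauchy–Schwarz, $\rho(H)\in L^1(\mathcal A)$ depends continuously on $H$. Also $\tau(\rho(H))=\|H\|^2$.

## Appendix C: Primitive Matrices

A polynomial matrix may have spectral tails too heavy for its moments to determine its law. We identify a generating family with exponential tails.

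**Definition 3.** Consider tensors with a row leg, a column leg, and $k\ge0$ variable legs. Such a tensor is *split* if it is a proper contraction $U\cdot V$ of tame tensors, where $U$ keeps the row leg, $V$ keeps the column leg, and each keeps at least one variable leg. A *primitive* of degree $k$ is a matrix field $P=T\cdot A_k$, with $T$ regular and symmetric in its variable legs, such that

- $T$ is orthogonal to all split tensors,
- $P^\top=\pm P$,
- the two flattenings of $T$ that isolate the row leg or the column leg have norm at most one.

We fix a representative with the last two properties for every $\nu$.

### A. Decomposition

**Lemma 7.** *A regular matrix of degree at most $k$ lies in the closed span of the primitives, the regular matrices of degree less than $k$, and the products of two tame matrices of degree less than $k$.*

*Proof.* Decompose its top coefficient as $T_0+T_1$, with $T_1$ in the closed span of the split tensors and $T_0$ orthogonal to that span. Both are regular. The span is invariant under transposition and under permutations of the variable legs. Thus $T_0$ is symmetric in those legs, and we may treat its symmetric and antisymmetric matrix parts separately.

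Let $T$ be one of these parts. Let $O$ project the row leg onto the singular directions of the row flattening with singular value at most $R$. Then $OTO/R$ defines a primitive, since projections on single legs preserve tame and split tensors. The rank of $I-O$ is at most $Cd/R^2$. For tame $T'$, therefore,

$$\|(I-O)T\|\le\|T-T'\|+\sqrt C\,\sup_\nu[T']/R.$$

The same holds on the column leg. Hence $OTO\to T$ as $R\to\infty$.

Now let $U\cdot V$ be split. On the space of the contracted legs, project onto the singular directions of $U$ with singular value above $\eta$. This changes $U\cdot V$ by at most $\eta\|V\|$. The projection has rank at most $[U]^2d/\eta^2$. It is thus a sum of boundedly many terms $O_jO_j^\top$, with each $O_j$ a partial isometry from $\mathbb{R}^d$. The tensors $UO_j$ and $O_j^\top V$ are tame, so we may assume that just one leg is contracted.

If $U$ and $V$ have $k_1$ and $k_2$ variable legs, then $(U\cdot V)\cdot A_k$ and $\binom k{k_1}^{-1}(U\cdot A_{k_1})(V\cdot A_{k_2})$ have the same leading term. Their difference is tame and of lower degree. □

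### B. Multiplication by a Primitive

Fix a primitive $P=T\cdot A_k$.

**Lemma 8.** *Contract $D^iP$ properly with a tame field $H$ along its column leg and $i-j$ of its derivative legs, so that $j$ derivative legs are kept. The result is regular. This operation extends to a bounded operator on the regular fields of each fixed degree, and it is zero if $0<j<i$. The same holds with rows and columns exchanged.*

*Proof.* Regularity follows from Lemma 6 on approximating $T$ by tame tensors. The mean of the result is $T\cdot V$, where $V=\mathbb{E}[H\otimes A_{k-i}]$ is tame and $\|V\|\le\kappa^k\|H\|$. In this contraction, $T$ keeps its row leg and $j$ variable legs.

If $j=0$ or $j=k$, Definition 3 gives

$$\|T\cdot V\|\le\kappa^k\|H\|. \tag{18}$$

If $0<j<k$, then $\langle T\cdot V,U\rangle=\langle T,U\cdot V\rangle=0$ for every tame $U$, because $U\cdot V$ is split. Since $T\cdot V$ is regular, it is zero.

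By the Leibniz rule, every coefficient of the result is a sum of such means. In them, $H$ is replaced by a derivative, $j$ may increase, and $i-j$ is unchanged. This proves boundedness. If $0<j<i$, all of these means vanish. □

The extended operators obey the Leibniz rule and the usual adjoint relations, by continuity. Write $P_iH$ for the case $j=i$, acting on the first leg of $H$, with the row leg placed first in the result. Then $P_k$ is multiplication by the constant $T$, so it has norm at most one and commutes with $D$. Writing $T_\alpha$ for the matrix slices of $T$,

$$\rho(P_0H)=P\rho(H)P^\top,\qquad\rho(P_kH)=\sum_\alpha T_\alpha\rho(H)T_\alpha^\top. \tag{19}$$

The first identity follows from the tame case by continuity in measure. The same argument shows that $P_0H$ is the affiliated product $PH$ when $H$ is a matrix. Both maps of $\rho(H)$ in (19) preserve order.

**Lemma 9.** *For $1\le i\le k$ and regular $H$ with at least two legs, $\rho(P_iH)\preceq\kappa^{2k}\rho(P_kH)$.*

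*Proof.* Let $Q_\alpha$ be the matrix slices of $D^iP$. For a tame field $F$ with two matrix legs, and possibly further legs, put

$$\Psi(F)=\sum_\alpha Q_\alpha(FQ_\alpha^\top),\qquad\Psi'(F)=\sum_\alpha Q_\alpha^\top(FQ_\alpha).$$

Each multiplication is understood as in Lemma 8. For tame $F,F'$, cyclicity of the trace gives

$$\langle\Psi(F),F'\rangle=\sum_\alpha\langle FQ_\alpha^\top,Q_\alpha^\top F'\rangle=\sum_\alpha\langle Q_\alpha F,F'Q_\alpha\rangle=\langle F,\Psi'(F')\rangle, \tag{20}$$

where sums over indices are taken before the limit in $\nu$.

We claim that $D\Psi(F)=\Psi(DF)$. A derivative falling on the outer $Q_\alpha$ gives zero by Lemma 8, since the legs $\alpha$ are contracted and the new leg is kept. A derivative falling on the inner factor gives a regular field. As in (20), its inner product with a tame field $(F'_l)_{l\le d}$ is

$$\sum_\alpha\Big\langle Q_\alpha F,\sum_lF'_l\,\partial_lQ_\alpha\Big\rangle.$$

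This also vanishes by Lemma 8, since $l$ is contracted and $\alpha$ is kept. The claim follows, and it holds for $\Psi'$ too.

By (16), both maps send constants to constants. Taking $F'$ constant in (20) then yields $\mathbb{E}\Psi(F)=\Psi(\mathbb{E}F)$. For constant $F$,

$$\Psi(F)=\mathbb{E}\Psi(F)=\Phi(F),\qquad\text{where }\Phi(F):=\mathbb{E}\sum_\alpha Q_\alpha(\xi)FQ_\alpha(\xi)^\top.$$

Here the mean of the outer multiplication can be computed on representatives, because (18) with $j=0$ holds for all fields. Comparing coefficients now shows that $\Psi(F)(x)=\Phi(F(x))$ for every tame $F$.

Take $F=HH^\top$ with $H$ tame. Replace the inner $Q_\alpha$ in $\Psi(F)$ by tame approximants of the same degree. The result converges to $\Psi(F)$ in $L^2$, and to $\rho(P_iH)$ in $L^1$, by Lemmas 6 and 8 and Cauchy–Schwarz. Hence $\rho(P_iH)=\Phi(HH^\top)$.

Testing on a vector and using (11) gives, pointwise, $\Phi(HH^\top)\preceq\kappa^{2(k-i)}\rho(P_kH)$. Continuity extends the conclusion to regular $H$. □

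**Lemma 10.** *There are constants $R,C$ such that, for all $l\ge0$ and all regular $H$ of degree at most $g$ with at least two legs,*

$$\|P_0^lH\|\le R^{l+g}(l+g)!\,\|H\|,\qquad\|P_0H\|\le C(g+2)\log(g+2)\,\|H\|. \tag{21}$$

*Proof.* The case $k=0$ is trivial, so let $k\ge1$. Let $c(l,g)$ be the supremum of $\|WH\|/\|H\|$ over these $H$ and over all words $W$ in $P_0,P_k$ with exactly $l$ letters $P_0$. Then $c(0,g)\le1$.

Let $l\ge1$. Applying (18) to the leftmost $P_0$ gives $\|\mathbb{E}WH\|\le\kappa^kc(l-1,g)\|H\|$. Next,

$$D(WH)=W\,DH+\sum_{W=W'P_0W''}W'P_1W''H.$$

By Lemma 9 and (19), $\|W'P_1W''H\|\le\kappa^k\|W'P_kW''H\|$. Hence (16) gives, with $R=2\kappa^{k+1}$,

$$c(l,g)\le R\,l\,c(l-1,g)+R\,g\,c(l,g-1).$$

The last term is absent when $g=0$. Induction proves the first bound.

Since $P_0$ is symmetric or skew-symmetric, $l\mapsto\|P_0^lH\|$ is log-convex. Thus $\|P_0H\|\le\|P_0^lH\|^{1/l}$ when $\|H\|=1$. Take $l=\lceil(g+2)\log(g+2)\rceil$ to obtain the second bound. □

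## Appendix D: Proof of Proposition 1

Let $\mathsf E$ be the projection onto the closure of the regular vector fields. For a regular matrix $M$, put

$$\iota(M):=(1-\mathsf E)\,\delta M.$$

By (16), $\iota$ is continuous on each fixed degree. By Lemma 6, $\iota(I)=\lim_n(\nabla\psi-\Pi_n\nabla\psi)$, so $\|\iota(I)\|=\bar e$.

### A. A Symmetry of the Residuals

We use Nussbaum's theorem [18]: a symmetric operator $S$ on a dense invariant domain is essentially self-adjoint if every $v$ in that domain satisfies $\sum_m\|S^mv\|^{-1/m}=\infty$.

**Lemma 11.** *If $P$ is a primitive with $P^\top=\pm P$, and $M,M'$ are regular matrices, then*

$$\langle\iota(PM),\iota(M')\rangle=\pm\langle\iota(M),\iota(PM')\rangle. \tag{22}$$

*Proof.* For a polynomial field $F$, and a field $H$ all of whose legs are contracted with $F$, define

$$(F\diamond H)(x):=F(x)\cdot H(x)-\mathbb{E}\big[\widetilde F(x+\xi)\cdot H(\xi)\big].$$

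By (12), the following identities hold for each $\nu$:

$$\mathbb{E}[F\diamond H]=0,\qquad D(F\diamond H)=F\cdot DH+(DF)\diamond H,\qquad\langle F\diamond H,H'\rangle=\langle H,F\diamond H'\rangle. \tag{23}$$

In the last one, $H'$ is contracted with the remaining legs of $F$. Iterating the first two identities with (16) gives

$$\|D(F\diamond H)\|\le\sum_{i\ge0}\kappa^i\|D^iF\cdot DH\|. \tag{24}$$

Suppose $H$ is tame and $F$ keeps a leg. If $F$ is tame, then so is $F\diamond H$, by (23), Lemma 6, and induction on $\deg F$. If $F$ is regular, then so is $F\diamond H$, by (24) and Lemma 6.

Put $Sv=P\diamond v$ for tame vector fields $v$. If $\deg v\le g$, then (24) and Lemmas 9 and 10 give

$$\|DSv\|\le C(g+2)\log(g+2)\,\|Dv\|.$$

So $S$ extends to the regular vector fields with the same bound. It raises degrees by at most $k$, and by (23) it is symmetric or skew-symmetric according to the sign of $P$. Iterating the bound gives

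$$\|S^mv\|\le(C_v\,m\log m)^m\qquad(m\ge2).$$

Since $\sum1/(m\log m)=\infty$, Nussbaum's theorem applies to $S$ or $iS$ on the complexified range of $\mathsf E$. Thus the adjoint $S^*$ is itself symmetric or skew-symmetric.

Let $M,M'$ be tame. Testing against smooth fields and using (23) gives, for each $\nu$,

$$w_M:=P\diamond\delta M=\delta(PM)+(DP)\diamond M,$$

where $M$ is contracted with the column and derivative legs of $DP$. The last term is regular. So $w_M$ has bounded norm and $(1-\mathsf E)w_M=\iota(PM)$. By (23),

$$\langle w_M,\delta M'\rangle=\pm\langle\delta M,w_{M'}\rangle. \tag{25}$$

Likewise, $\langle\delta M,Sv\rangle=\pm\langle w_M,v\rangle$ for tame $v$, and hence for regular $v$. This says that $\mathsf E\delta M$ is in the domain of $S^*$, with $S^*\mathsf E\delta M=\pm\mathsf Ew_M$. The symmetry property of $S^*$ gives

$$\langle\mathsf Ew_M,\mathsf E\delta M'\rangle=\pm\langle\mathsf E\delta M,\mathsf Ew_{M'}\rangle.$$

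Subtracting this from (25) proves (22) for tame matrices. Continuity gives the general case. □

### B. The Algebra Generated by the Primitives

Let $\mathcal W$ be the real unital algebra generated by the primitives. Its elements are regular, by Lemma 8, and it is closed under transposition. Let $\mathcal M\subseteq\mathcal A$ be the von Neumann algebra generated by the spectral projections of the primitives. It is invariant under entrywise complex conjugation.

**Lemma 12.** *The space $\mathcal W+i\mathcal W$ is dense in $L^q(\mathcal M)$ for $1\le q<\infty$. Every regular matrix belongs to $L^2(\mathcal M)$.*

*Proof.* Taking $H=I$ in (21) shows that the spectral measure of each primitive has an exponential moment. Polynomials are therefore dense in every $L^q$ of that measure with $q<\infty$. By Hölder's inequality, the $L^q$ closure of $\mathcal W+i\mathcal W$ contains all finite products of bounded functions of primitives. These span a dense subspace of $L^q(\mathcal M)$, by Kaplansky's theorem.

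The second claim follows from Lemma 7 by induction on the degree. Indeed, two tame matrices in $L^2(\mathcal M)$ belong to $L^4(\mathcal M)$, so their product is in $L^2(\mathcal M)$. □

### C. Completion of the Proof

Define $\ell(M):=\langle\iota(I),\delta M\rangle$ for regular matrices $M$. Then

$$|\ell(M)|=\lim_n|\langle D^2\psi-D\Pi_n\nabla\psi,M\rangle|\le\big(\kappa^2+\liminf_n\bar u_n\big)\|M\|.$$

Thus $\ell$ is continuous in $L^2$, with no restriction on degree. Also $\ell(I)=\bar e^2$. Applying Lemma 11 one factor at a time gives

$$\|\iota(W)\|^2=\ell(W^\top W)\qquad(W\in\mathcal W). \tag{26}$$

By Lemmas 6 and 12, $B:=\lim_n\Pi_nDG$ is the projection of $DG$ onto $L^2(\mathcal M)$. Hence $B\in\mathcal M$ has operator norm at most $L$. Choose $W_j,W_j'\in\mathcal W$ converging in $L^4$ to the real elements $B$ and $(L^2I-B^\top B)^{1/2}$, respectively. By (26),

$$\|\iota(W_j)\|^2\le\ell\big(W_j^\top W_j+W_j'^\top W_j'\big)\longrightarrow L^2\bar e^2. \tag{27}$$

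For each $\nu$ we have $Dp_n=\Pi_{n-1}DG-Z_n$. For any polynomial matrix $W$ of degree less than $n$, completing the square therefore gives

$$\begin{aligned}f_n+\tfrac12z_n^2&=\langle Z_n,W\rangle+\langle Z_n,\Pi_{n-1}DG-W\rangle-\tfrac12\|Z_n\|^2\\&\le\langle G-p_n,\delta W\rangle+\tfrac12\|\Pi_{n-1}DG-W\|^2\\&\le r_n\|(1-\Pi_n)\delta W\|+\tfrac12\|\Pi_{n-1}DG-W\|^2.\end{aligned} \tag{28}$$

Take $W=W_j$, pass to the limit in $\nu$, and let $n\to\infty$. Since regular fields are polynomial, the right side has limit at most $\bar r\|\iota(W_j)\|+\frac12\|B-W_j\|^2$. Letting $j\to\infty$ and using (27) proves (9). □

## Appendix E: Proof of Theorem 3

Take any sequence in $\mathcal L$, indexed by $\nu$. The functions $\|\nabla\psi_s\|^2$ and $\|\Pi_n\nabla\psi_s\|^2$ are nonincreasing in $s$ and bounded by $1/s$. By Helly's theorem, we may pass to a subsequence along which $e_n(s)\to\bar e_n(s)$ for all $n$ and $s$. Put $\bar e=\lim_n\bar e_n$.

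**Lemma 13.** *Fix $0<a<b$ and a sequence of $L$-Lipschitz maps, transported from level $a$. Along a further subsequence, the limits $\bar r(s)=\lim_n\lim_\nu r_n(s)$ exist on $[a,b]$, and*

$$\bar r(s)^2+\frac12\limsup_n\lim_\nu\int_s^bz_n^2\le\bar r(b)^2+L\int_s^b\bar r\,\bar e\qquad(a\le s\le b). \tag{29}$$

*Consequently,*

$$\bar r(a)\le5KL\,\omega_a(b)+\frac L2\int_a^b\bar e. \tag{30}$$

*Proof.* For fixed $n$, the quantities $e_n,r_n,z_n,f_n,u_n$ are bounded uniformly in $\nu$ and $s\in[a,b]$, by (4) and (13). Since $\partial_sr_n^2=-f_n$, we may assume that each $r_n$ converges uniformly.

Let $\sigma$ be uniform on $[a,b]$. The random element

$$\big(\sigma,\ ((e_n,r_n,z_n,f_n,u_n)(\sigma))_{n\ge1}\big)$$

takes values in a fixed compact metrizable space. Pass to a subsequence along which its law converges. Under the limit law, the $e_n$ and $r_n$ coordinates equal $\bar e_n(\sigma)$ and $\bar r_n(\sigma)$ almost surely. By Lemma 3 and Fatou's lemma, $\liminf_nu_n<\infty$ almost surely.

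Every point in the support of the limit law is a limit of values attained at pairs $(\nu_j,s_j)$. So Proposition 1 gives, almost surely,

$$\limsup_n\big(f_n+\tfrac12z_n^2\big)\le L\,\bar r(\sigma)\,\bar e(\sigma).$$

Taking $W=0$ in (28) shows that $f_n+\frac12z_n^2\le L^2/2$. Integrate over $\{\sigma\ge s\}$, apply the reverse Fatou lemma, and use $\int_s^bf_n=r_n(s)^2-r_n(b)^2$. This proves (29).

Let $\varphi(s)$ be the right side of (29) plus $\eta>0$. Then $-\varphi'\le L\bar e\sqrt\varphi$ almost everywhere. Integrating and letting $\eta\to0$ gives $\bar r(a)\le\bar r(b)+\frac L2\int_a^b\bar e$. Lemmas 1 and 3 bound $\bar r(b)$, which gives (30). □

Apply (30) to $G=\nabla\psi_a$, for which $L=1/a$ and $\bar r(a)=\bar e(a)$. This value does not depend on the further subsequence. Since $\omega_a(b)\to0$ as $b\to\infty$, we obtain (10) for every $a>0$.

Put $E(a)=\int_a^\infty\bar e$. Inequality (10) says that $\sqrt a\,E(a)$ is nondecreasing. Lemma 2 shows that it tends to zero as $a\to\infty$. Hence $E=0$, and by (10),

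$$\bar e(s)=0\qquad\text{for all }s>0. \tag{31}$$

Suppose now that Theorem 3 fails. The error is always at most $K^2d$, by (4). So there are $\eta>0$, vectors $X^{(\nu)}\in\mathcal L$, and 1-Lipschitz maps $G^{(\nu)}$ at normalized distance at least $\eta$ from all polynomial maps of degree at most $\nu$.

Let $a=\eta^2/4$. For a polynomial $p$, the map $x\mapsto\mathbb{E}p(x+\sqrt aN)$ is a polynomial of no larger degree, and

$$\|G(X)-\mathbb{E}[p(X_a)\mid X]\|\le\sqrt a+\|G(X_a)-p(X_a)\|.$$

Thus $r_n(a)\ge\eta/2$ whenever $\nu\ge n$. Equations (30) and (31) give $\eta/2\le5K\omega_a(b)$ for every $b>a$, which is impossible. □

## Appendix F: Proofs of Corollary 1 and Theorem 4

Let $\varepsilon_n$ be as in Theorem 3. The vector $X_s/\sqrt{1+s}$ belongs to $\mathcal L$, and $\nabla\psi_s$ is $(1/s)$-Lipschitz. Hence

$$e_n(s)^2\le\varepsilon_n(1+s)/s^2. \tag{32}$$

For every $b\ge1$, (32) and Lemma 2 give

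$$\sup_{s>0}s^2e_n(s)^2\le\max\{(1+b)\varepsilon_n,\ 2K^4/b^2\}.$$

Letting $b$ grow slowly with $n$ and using (6) proves Corollary 1.

For isotropic $X$, equations (1), (3), and (6) yield

$$\frac{h_n(X)-h(X)}d=\frac12\int_0^\infty e_n(s)^2\,ds.$$

By Lemma 2, the integrand is at most $Cs^{-2/3}$ on $(0,1]$ and at most $2K^4s^{-4}$ on $[1,\infty)$. The minimum of this integrable bound and (32) depends on neither $X$ nor $d$. Its integral tends to zero by dominated convergence, which proves Theorem 4. □

## Appendix G: Proof of Theorem 5

We always have $W_2(X,X')^2\le2d$. If the theorem fails, there are $\eta>0$ and a sequence of pairs $X,X'\in\mathcal L$ whose moments agree up to order $\nu$, with $W_2(X,X')\ge\eta\sqrt d$.

Fix $0<a<b$, and transport $G=\mathrm{id}$ from level $a$ along each of the two flows. Primes refer to $X'$. Pass to a subsequence on which Appendix E applies to both. Theorem 3 gives $\bar r(b)=\bar r'(b)=0$. By (29) and (31),

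$$\lim_n\lim_\nu\int_a^b(z_n^2+z_n'^2)\,ds=0. \tag{33}$$

For $\nu\ge2n$, the laws of $X_s$ and $X_s'$ induce the same inner product on polynomials of degree at most $n$. The polynomial $w=p_n-p_n'$ vanishes at $s=a$. Subtracting the two versions of (14) and using (15) gives

$$\partial_s\|w\|^2=\langle Z_n-Z_n',Dw\rangle\le(z_n+z_n')(2+z_n+z_n').$$

Here we used $\|Dp_n\|\le1+z_n$ and its primed version. By (33), $\lim_n\limsup_\nu\|w\|=0$ at $s=b$.

Take $X,X',N$ independent, and put

$$V=G_b(X+\sqrt bN),\qquad V'=G_b'(X'+\sqrt bN).$$

These have the laws of $X_a$ and $X_a'$. By (4) and Lemma 3, $\|V-\mathbb{E}[V\mid N]\|\le K\omega_a(b)$. Also, $\mathbb{E}[V\mid N]$ is within $r_n(b)$ of $\mathbb{E}[p_n(X+\sqrt bN)\mid N]$. The same bounds hold for $V'$. Since the moments agree,

$$\mathbb{E}[p_n'(X'+\sqrt bN)\mid N]=\mathbb{E}[p_n'(X+\sqrt bN)\mid N].$$

It follows that

$$\|V-V'\|\le2K\omega_a(b)+r_n(b)+r_n'(b)+\|w\|_{s=b}.$$

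Now $W_2(X,X_a)\le\sqrt{ad}$, and likewise for $X'$. Letting $\nu\to\infty$ and then $n\to\infty$ gives $\eta\le2\sqrt a+2K\omega_a(b)$. Choosing $a$ small and then $b$ large gives a contradiction. □
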